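# GENERALIZED LINEAR COORDINATE-DESCENT MESSAGE-PASSING WITHOUT DIAGONAL DOMINANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we study the generalized linear coordinate-descent (GLiCD) algorithm of Zhang and Heusdens, whose convergence theorem for convex objectives assumes diagonal dominance. We remove that assumption. For strongly convex, possibly nonsmooth node-functions and smooth convex edge-functions, a local condition on fixed feedback weights yields linear convergence with an explicit factor. For a common weight $\eta\ge0$ we also determine the exact worst-case threshold. Let the node-functions be $K$-strongly convex, the edge-functions convex with $L$-Lipschitz gradients, and the degrees at most $\Delta$, where $\Delta\ge3$. Then the algorithm converges on every such problem, from every initialization, if and only if $2(\Delta-1)\eta+K>(\Delta-2)L$. As an application, we obtain the corresponding threshold for averaging in sensor networks.

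***Index Terms***— Convex optimization, message passing, coordinate descent, convergence threshold

## 1. INTRODUCTION

Let $G=(V,E)$ be an undirected graph with a variable $x_i$ at each node, and consider the problem

$$\min_x f(x)=\sum_{i\in V}f_i(x_i)+\sum_{(i,j)\in E}f_{ij}(x_i,x_j).\tag{1}$$

A message-passing algorithm attempts to solve (1) by exchanging information only along edges. When $G$ has cycles, the main question is whether it converges.

The classical guarantees for non-quadratic objectives rest on diagonal dominance. Moallemi and Van Roy [1] proved convergence of the min-sum algorithm for scaled diagonally dominant convex programs. Zhang and Fu [2] allowed nonconvex local functions but kept the dominance condition. Recently, Ding, Maros and Scutari [3] avoided dominance with a different algorithm, which passes messages inside tree clusters and couples the clusters by damped Jacobi steps.

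Min-sum messages are functions and can be costly to transmit. The linear coordinate-descent (LiCD) algorithm [4] and its generalization, GLiCD [5], use linear messages instead. GLiCD adds feedback from the previous estimates, controlled by weights. The main theorem of [5], stated there without proof, asserts convergence for pairwise diagonally dominant objectives when each weight is at least the corresponding second derivative of its edge-function. The experiments in [5] suggest that smaller weights also work. For quadratic objectives, Zhang and Heusdens [6] proved convergence when the feedback is sufficiently large. We know of no earlier guarantee for GLiCD on non-quadratic problems without dominance.

We prove two theorems about the unmodified synchronous algorithm. Both assume strongly convex $f_i$, smooth convex $f_{ij}$ and fixed weights. Both allow vector variables and nonsmooth $f_i$, including local constraints.

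- Theorem 3.1 removes diagonal dominance for arbitrary positive weights satisfying a local curvature bound. This bound is weaker than that of [5] imposed at all points. Imposing the latter only at the iterates is not enough (Example 3.1). The theorem gives an explicit convergence factor, which is attained.
- Theorem 3.2 gives the necessary and sufficient condition for a common weight to work on all problems with given curvature bounds and a given degree bound $\Delta\ge3$. It shows that non-quadratic problems need no more feedback than the worst quadratic ones.

Several tools are borrowed. The first proof measures the error in a reflected variable, as in the analysis of Peaceman–Rachford splitting [7] and of the primal-dual method of multipliers [8]. The second combines convexity inequalities between several iterates, in the manner of Zames–Falb multipliers [9, 10]. Its Lyapunov function contains Bregman distances, which were also used in [11] to enlarge the parameter range of Douglas–Rachford splitting.

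## 2. PROBLEM FORMULATION

The graph is finite and simple, with no isolated nodes. Node $i$ has neighbor set $N(i)$ and degree $d_i$. The set of directed edges is $\vec E$, and all norms are Euclidean.

**Definition 2.1** (Admissible program): *Problem (1), with $x_i\in\mathbb R^n$, is admissible if*

- *each self-potential $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and closed, and $f_i-\frac{K_i}{2}\|\cdot\|^2$ is convex for some $K_i>0$;*
- *each edge-potential $f_{ij}:\mathbb R^{2n}\to\mathbb R$ is convex and differentiable.*

The theorem of [5] concerns admissible programs with $n=1$ and twice continuously differentiable potentials that also satisfy

$$\Big|\frac{\partial^2 f_{ij}}{\partial x_i\partial x_j}\Big|\le\frac{\partial^2 f_{ij}}{\partial x_i^2}.\tag{2}$$

Admissible programs need not satisfy (2). They need not even admit a positive vector $w$ with $\sum_{j\ne i}w_j|\partial_i\partial_jf|\le w_i\partial_i^2f$ everywhere, as required in [1, 2]. For example, take two nodes with

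$$f_i=x_i^2/4,\qquad f_{12}=h(x_1-2x_2)+h(2x_1-x_2),\qquad h(a)=\sqrt{1+a^2}.$$

Letting $x_1=2x_2\to\infty$ forces $2w_2\le\frac32w_1$. By symmetry $2w_1\le\frac32w_2$, a contradiction.

An admissible program has a unique minimizer $x^*$. With $z^*_{ij}=\nabla_{x_i}f_{ij}(x_i^*,x_j^*)$, it is characterized by

$$s_i^*\triangleq-\sum_{j\in N(i)}z_{ij}^*\in\partial f_i(x_i^*),\qquad i\in V.\tag{3}$$

For a differentiable convex function $\phi$ and a matrix $\Lambda\succ0$, we write $\nabla^2\phi\preceq\Lambda$ if $\frac12\xi^\top\Lambda\xi-\phi(\xi)$ is convex. For $\Lambda=LI$, this is equivalent to $\nabla\phi$ being $L$-Lipschitz. By the Baillon–Haddad theorem [12] and a linear change of variables, $\nabla^2\phi\preceq\Lambda$ implies

$$\langle\xi-\xi',g\rangle\ge g^\top\Lambda^{-1}g,\qquad g=\nabla\phi(\xi)-\nabla\phi(\xi').\tag{4}$$

## 3. GENERALIZED LINEAR COORDINATE-DESCENT ALGORITHM

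We first recall the algorithm, then state the convergence results, and then prove them.

### 3.1. Message updating expressions

At time $t$, edge $(i,j)$ holds an estimate $x_{ij}^t$ of $x_i^*$ and an estimate $x_{ji}^t$ of $x_j^*$. The first subscript always names the node whose variable is concerned. The linear message received by $i$ from $j$ has slope

$$z_{ij}^t=\nabla_{x_i}f_{ij}(x_{ij}^t,x_{ji}^t).\tag{5}$$

Given weights $\eta_{ij}\ge0$ and arbitrary initial estimates $x^0$, all edges simultaneously compute

$$(x_{ij}^{t},x_{ji}^{t})=\arg\min_{x_i,x_j}\ f_{ij}(x_i,x_j)+g_{ij}^{t-1}(x_i)+g_{ji}^{t-1}(x_j),\tag{6}$$

where

$$g_{ij}^{t}(x_i)=f_i(x_i)+\sum_{u\in N(i)\setminus j}\Big[\langle z_{iu}^t,x_i\rangle+\frac{\eta_{iu}}2\|x_i-x_{iu}^t\|^2\Big].$$

This is the GLiCD algorithm of [5]. Zero weights give LiCD.

Put $R_{ij}=\sum_{u\in N(i)\setminus j}\eta_{iu}$. The minimizer in (6) is unique. For $t\ge1$ it is characterized by the existence of $s_{ij}^t\in\partial f_i(x_{ij}^t)$ with

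$$R_{ij}x_{ij}^t+z_{ij}^t+s_{ij}^t=\sum_{u\in N(i)\setminus j}\big(\eta_{iu}x_{iu}^{t-1}-z_{iu}^{t-1}\big).\tag{7}$$

We write $\tilde x_{ij}^t=x_{ij}^t-x_i^*$ and $\tilde z_{ij}^t=z_{ij}^t-z_{ij}^*$, and we say that the algorithm *converges* if $\tilde x^t\to0$.

### 3.2. On convergence of the GLiCD algorithm

For positive weights, define

$$H_i=K_i+\sum_{u\in N(i)}\eta_{iu},\qquad \sigma_{ij}=\frac1{\eta_{ij}}-\frac1{H_i},\qquad \gamma=\max_{\vec E}\frac{R_{ij}}{R_{ij}+K_i},\qquad c=\max_{\vec E}\frac{H_i}{\eta_{ij}}.\tag{8}$$

Note that $\sigma_{ij}>0$ and $\gamma<1$. We measure the error by

$$\mathcal E^t=\sum_{\vec E}\sigma_{ij}\|\eta_{ij}\tilde x_{ij}^t-\tilde z_{ij}^t\|^2 .$$

**Theorem 3.1** *Apply GLiCD to an admissible program, with fixed positive weights such that*

$$\nabla^2f_{ij}\preceq2\,\mathrm{diag}\big(\sigma_{ij}^{-1}I,\ \sigma_{ji}^{-1}I\big)\qquad\text{for all }(i,j)\in E.\tag{9}$$

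*Then, for every initialization and every $t\ge1$,*

$$\mathcal E^t\le\gamma^2\mathcal E^{t-1},\qquad \sum_{\vec E}(R_{ij}+K_i)\|\tilde x_{ij}^t\|^2\le c\,\gamma^{2t}\mathcal E^0.\tag{10}$$

A positive semidefinite $2\times2$ matrix is at most twice its diagonal, and $\sigma_{ij}^{-1}>\eta_{ij}$. In the setting of [5], condition (9) is therefore weaker than

$$\eta_{ij}\ge\frac{\partial^2f_{ij}}{\partial x_i^2}(x_i,x_j)\qquad\text{for all }x_i,x_j,\tag{11}$$

and (2) is not needed.

As printed, the theorem of [5] requires the inequality in (11) only at the iterates. That is insufficient, even under (2).

**Example 3.1** Take a 3-regular bipartite graph, $f_i=x_i^2/10$ and $f_{ij}=h(x_i-x_j)$, with $h$ as in Section 2. Then (2) holds. Let all weights equal $1/5$. Set $x^0_{ij}=\sqrt3/2$ for $i$ on one side of the graph and $x^0_{ij}=-\sqrt3/2$ for $i$ on the other.

At both $x^0$ and $-x^0$ we have $z_{ij}=x_{ij}$. Since $-(\frac25+1+\frac15)=2(\frac15-1)$, equation (7) gives $x^t=(-1)^tx^0$. The algorithm thus cycles, although $h''(\pm\sqrt3)=\frac18<\frac15$ at every iterate.

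We now turn to a common weight. Let $\mathcal P(\Delta,K,L)$ be the class of admissible programs with $d_i\le\Delta$, $K_i\ge K$ and $\nabla^2f_{ij}\preceq LI$. The dimension $n\ge1$ is fixed and arbitrary.

**Theorem 3.2** *Let $\Delta\ge3$ be an integer, and let $K,L>0$ and $\eta\ge0$. GLiCD with all weights equal to $\eta$ converges for every program in $\mathcal P(\Delta,K,L)$ and every initialization if and only if*

$$2(\Delta-1)\eta+K>(\Delta-2)L.\tag{12}$$

*In that case $\|\tilde x^t\|=O(\lambda^t)$, where $\lambda<1$ depends only on $\Delta,K,L,\eta$.*

In particular, the smallest common weight that works for every $K>0$ is $\frac{\Delta-2}{2(\Delta-1)}L$. Also, LiCD converges on the whole class exactly when $K>(\Delta-2)L$.

Three hypotheses of Theorem 3.1 can be relaxed, one at a time.

**Corollary 3.1**

*(a) Suppose the program is admissible except that the $f_i$ are only strictly convex, and that $f$ has a minimizer. If fixed positive weights satisfy $\nabla^2f_{ij}\preceq2\,\mathrm{diag}(\eta_{ij}I,\eta_{ji}I)$, then GLiCD is well defined and converges.*

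*(b) Suppose an admissible program has twice continuously differentiable edge-potentials, possibly of unbounded curvature. For each initialization, every sufficiently large common weight gives linear convergence.*

*(c) Suppose an admissible program is run with time-varying weights $\eta^t$ that satisfy (9) at each time and stay in a compact subset of $(0,\infty)$. If $\eta^t-\eta^{t-1}\to0$, then GLiCD converges linearly.*

### 3.3. Proofs of Theorem 3.1 and Corollary 3.1

The idea is to prove an inequality at each node whose remainder terms, collected over the two ends of an edge, are nonnegative by (4). In the next lemma the node index is omitted.

**Lemma 3.1** *Let $\eta_1,\dots,\eta_d>0$ and $K\ge0$, where $d\ge2$ or $K>0$. Define $R_j,H,\sigma_j,\gamma$ as above. Suppose that vectors $x_j,z_j,s_j,v_j$ satisfy*

$$(R_j+K)x_j+z_j+s_j=m_j\triangleq\sum_{u\ne j}v_u .$$

*Then*

$$\sum_j\Big[\sigma_j\|\eta_jx_j-z_j\|^2+2\langle x_j,z_j\rangle-\sigma_j\|z_j\|^2+\frac{2\eta_j}H\langle x_j,s_j\rangle\Big]\le\sum_j\frac{\eta_j\|m_j\|^2}{H(R_j+K)}\le\gamma^2\sum_j\sigma_j\|v_j\|^2.\tag{13}$$

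*In the remaining case $d=1$, $K=0$, the leftmost sum is zero.*

*Proof.* Since $\sigma_j\eta_j=(R_j+K)/H=1-\eta_j/H$, the $j$th bracket equals

$$\frac{\eta_j}H\Big[(R_j+K)\|x_j\|^2+2\langle x_j,z_j+s_j\rangle\Big]=\frac{\eta_j}H\Big[2\langle x_j,m_j\rangle-(R_j+K)\|x_j\|^2\Big].$$

This vanishes if $d=1$ and $K=0$. Otherwise, completing the square gives the first inequality.

By Cauchy–Schwarz, $\|m_j\|^2\le R_j\sum_{u\ne j}\|v_u\|^2/\eta_u$. The middle sum in (13) is therefore at most

$$\gamma\sum_u\frac{R_u}{H\eta_u}\|v_u\|^2\le\gamma^2\sum_u\frac{R_u+K}{H\eta_u}\|v_u\|^2=\gamma^2\sum_u\sigma_u\|v_u\|^2.\qquad\blacksquare$$

*Proof of Theorem 3.1.* Put $\tilde s_{ij}^t=s_{ij}^t-s_i^*-K_i\tilde x_{ij}^t$. Strong convexity gives $\langle\tilde x^t_{ij},\tilde s^t_{ij}\rangle\ge0$. By (3), the optimal values are a stationary solution of (7). Subtracting them gives

$$(R_{ij}+K_i)\tilde x_{ij}^t+\tilde z_{ij}^t+\tilde s_{ij}^t=m_{ij}^t\triangleq\sum_{u\in N(i)\setminus j}\big(\eta_{iu}\tilde x_{iu}^{t-1}-\tilde z_{iu}^{t-1}\big).\tag{14}$$

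By (4) and (9), applied to each edge,

$$\sum_{\vec E}\big[2\langle\tilde x_{ij}^t,\tilde z_{ij}^t\rangle-\sigma_{ij}\|\tilde z_{ij}^t\|^2\big]\ge0.\tag{15}$$

Summing (13) over the nodes now yields

$$\mathcal E^t+\sum_{\vec E}\frac{2\eta_{ij}}{H_i}\langle\tilde x_{ij}^t,\tilde s_{ij}^t\rangle\le\gamma^2\mathcal E^{t-1}.\tag{16}$$

Next, take the inner product of (14) with $\tilde x_{ij}^t$ and sum over $\vec E$. Convexity of the potentials gives

$$\sum_{\vec E}(R_{ij}+K_i)\|\tilde x^t_{ij}\|^2\le\sum_{\vec E}\langle\tilde x^t_{ij},m^t_{ij}\rangle .$$

By Cauchy–Schwarz and the second inequality in (13),

$$\sum_{\vec E}(R_{ij}+K_i)\|\tilde x_{ij}^t\|^2\le\sum_{\vec E}\frac{\|m_{ij}^t\|^2}{R_{ij}+K_i}\le c\,\gamma^2\mathcal E^{t-1}.\tag{17}$$

Together, (16) and (17) prove (10). Note that (17) does not use (9). ∎

*Proof of Corollary 3.1.* (a) Take $K_i=0$ and define

$$b_i(x)=f_i(x)-f_i(x_i^*)-\langle s_i^*,x-x_i^*\rangle.$$

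This closed convex function has the unique minimizer $x_i^*$, so it is coercive. Up to a constant, the objective in (6) is the sum of a nonnegative convex function and, for each endpoint, a term

$$b_i(x_i)+\tfrac12R_{ij}\|x_i-x_i^*\|^2-\langle m_{ij}^t,x_i-x_i^*\rangle .$$

Here $m^t_{ij}=0$ whenever $R_{ij}=0$. The objective is thus coercive and strictly convex, and the update is well defined.

Since $\sigma_{ij}\le1/\eta_{ij}$, inequality (15) holds, and so does (16) with $\gamma=1$. Summing (16) over $t$ gives

$$0\le b_i(x_{ij}^t)\le\langle\tilde x_{ij}^t,\tilde s_{ij}^t\rangle\to0.$$

Because $b_i$ is closed and coercive and vanishes only at $x_i^*$, we obtain $x_{ij}^t\to x_i^*$.

(b) For $\eta\ge1$ we have $\mathcal E^0\le C\eta$ and $c\le C$, with $C$ independent of $\eta$. Suppose that $\mathcal E^{t-1}\le\mathcal E^0$. If $d_i\ge2$, then $R_{ij}\ge\eta$, and (17) gives $\|\tilde x_{ij}^t\|\le C$.

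If $d_i=1$, then $x_{ij}^t$ minimizes $f_i+f_{ij}(\cdot,x_{ji}^t)$, so

$$K_i\|\tilde x_{ij}^t\|\le\|\nabla_{x_i}f_{ij}(x_i^*,x_{ji}^t)-z_{ij}^*\|.$$

The right side is bounded when $d_j\ge2$. An edge with $d_i=d_j=1$ is solved exactly in one step. Hence $\tilde x^t$ lies in a ball about zero that does not depend on $\eta$ or $t$.

Let $L'$ bound the edge Hessians on the corresponding region. On each edge, $\tilde z^t=A\tilde x^t$ for an averaged Hessian $0\preceq A\preceq L'I$. Thus (15) holds whenever $\eta\ge\max(1,L'/2)$. Then (16) follows, and induction gives (10).

(c) Let the step from $t-1$ to $t$ use $\eta^{t-1}$. Let $e_t$ be $\sqrt{\mathcal E^t}$ computed with the weights $\eta^t$, and let $\bar\gamma<1$ bound all the factors $\gamma$. By (17) and (9), $\|\tilde x^t\|+\|\tilde z^t\|\le Ce_{t-1}$. The coefficients $\sqrt{\sigma_{ij}}$ and $\eta_{ij}\sqrt{\sigma_{ij}}$ are Lipschitz functions of the weights on their compact range. Therefore (16) gives

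$$e_t\le\big(\bar\gamma+C'\|\eta^t-\eta^{t-1}\|\big)e_{t-1}.$$

The factor is eventually at most $(1+\bar\gamma)/2$. ∎

### 3.4. Proof of Theorem 3.2

Put $r=\Delta-1\ge2$.

*Necessity.* Take a $\Delta$-regular bipartite graph, $f_i=\frac K2\|x_i\|^2$ and $f_{ij}=\frac L4\|x_i-x_j\|^2$. Let $x_{ij}^0=a\ne0$ for $i$ on one side and $x_{ij}^0=-a$ for $i$ on the other. On such configurations $z_{ij}=Lx_{ij}$, so (7) gives

$$x^t=\frac{r(\eta-L)}{r\eta+K+L}\,x^{t-1}.\tag{18}$$

If (12) fails, this factor is at most $-1$, and the algorithm does not converge.

*Sufficiency.* We construct a Lyapunov function from a combination of two consecutive increments of the iterates. Lemma 3.1 handles nodes of degree less than $\Delta$. Nodes of degree $\Delta$ need a separate argument.

**Step 1: Normalization.** By (12), we can choose $0<\kappa<K/\Delta$ with $(r-1)L\le2r\eta+\Delta\kappa$. Make the replacements

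$$f_{ij}\to f_{ij}+\frac\kappa2\big(\|x_i\|^2+\|x_j\|^2\big),\qquad f_i\to f_i-\frac{d_i\kappa}2\|x_i\|^2,\qquad\eta\to\eta+\kappa.$$

They change neither $f$ nor either side of (7), so the estimates are unchanged. Moreover, $(r-1)(L+\kappa)\le2r(\eta+\kappa)$. After dividing the potentials and weights by $\eta+\kappa$, we may assume that

- all weights equal 1;
- $\nabla^2f_{ij}\preceq(2/\theta)I$, where $\theta=(r-1)/r$;
- each $f_i$ is $\mu$-strongly convex, where $\mu=(K-\Delta\kappa)/(\eta+\kappa)>0$.

For $t\ge1$, define

$$X^t=x^t-x^{t-1},\qquad Z^t=z^t-z^{t-1},\qquad W^t=X^t-Z^t,$$

and for $t\ge2$, define $S^t=s^t-s^{t-1}$. For any of these sequences, put

$$\hat Y^t=rY^t+Y^{t-1}.$$

A subscript $i$ selects the block $Y_i=(Y_{ij})_{j\in N(i)}$. On such blocks, let $(TY_i)_j=\sum_{u\ne j}Y_{iu}$. Combining (7) at times $t$, $t-1$ and $t-2$ gives

$$(d_i-1)\hat X_i^t+\hat Z_i^t+\hat S_i^t=T\hat W_i^{t-1},\qquad t\ge3.\tag{19}$$

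We take $t\ge3$ in Steps 2–4.

**Step 2: Edges.** Every quadratic form $q$ satisfies

$$q(rY+Y')=(r-1)\big[q(Y)-q(Y')\big]+(r-1)^2q(Y)+r\,q(Y+Y').\tag{20}$$

Let $Q(X,Z)=2\langle X,Z\rangle-\theta\|Z\|^2$ and $Q^t=Q(X^t,Z^t)$. By (4), $Q(x^t-x^\tau,z^t-z^\tau)\ge0$ for all times $t,\tau$. Using $\tau=t-1$ and $\tau=t-2$ in (20), we obtain

$$\sum_iQ(\hat X_i^t,\hat Z_i^t)\ge(r-1)(Q^t-Q^{t-1}).\tag{21}$$

In Steps 3 and 4 we construct numbers $P_i^t\ge0$, defined for $t\ge2$, such that

$$P_i^t+Q(\hat X_i^t,\hat Z_i^t)+\mu\|X_i^t\|^2\le P_i^{t-1}.\tag{22}$$

The subscript $i$ is omitted in both steps.

**Step 3: Nodes of degree $d\le r$.** Apply Lemma 3.1 to (19), with unit weights and $K=0$. Here $\sigma_j=(d-1)/d\le\theta$, so

$$\frac{d-1}d\|\hat W^t\|^2+Q(\hat X^t,\hat Z^t)+\frac2d\langle\hat X^t,\hat S^t\rangle\le\frac{d-1}d\|\hat W^{t-1}\|^2 .$$

Identity (20) for the form $\langle X,S\rangle$, together with strong convexity, gives

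$$\langle\hat X^t,\hat S^t\rangle\ge(r-1)\big[\langle X^t,S^t\rangle-\langle X^{t-1},S^{t-1}\rangle\big]+(r-1)^2\mu\|X^t\|^2 .$$

Since $2(r-1)^2\ge r\ge d$, inequality (22) holds with

$$P^t=\frac{d-1}d\|\hat W^t\|^2+\frac{2(r-1)}d\langle X^t,S^t\rangle\ge0.$$

**Step 4: Nodes of degree $r+1$.** Put

$$A=r\hat X^t+\hat Z^t,\qquad U^t=\|r\hat W^t-S^t\|^2+(r^2-1)\|S^t\|^2.$$

Direct expansion gives

$$A+\hat W^t=(r+1)\hat X^t,\qquad\|A\|^2-r^2\|\hat W^t\|^2=r(r+1)\,Q(\hat X^t,\hat Z^t).$$

It follows that

$$r(r+1)\big[Q(\hat X^t,\hat Z^t)+2\langle S^t,\hat X^t\rangle\big]=\|A+rS^t\|^2-U^t.\tag{23}$$

By (19), $A+rS^t=T\hat W^{t-1}-S^{t-1}$. We claim that all blocks $W,S$ satisfy

$$\|TW-S\|^2\le\|rW-S\|^2+(r^2-1)\|S\|^2.\tag{24}$$

The space of blocks is the orthogonal sum of the constant blocks, on which $T=rI$, and the zero-sum blocks, on which $T=-I$. On constant blocks, (24) is immediate. On zero-sum blocks, the right side minus the left side is

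$$(r+1)\big[\|W-S\|^2+(r-2)(\|W\|^2+\|S\|^2)\big]\ge0.$$

This proves (24). Hence the right side of (23) is at most $U^{t-1}-U^t$.

It remains to bound $\langle S^t,\hat X^t\rangle$ from below. For times $a,b\ge1$, define the Bregman distance

$$B(a,b)=\sum_{j\in N(i)}\big[f_i(x_{ij}^a)-f_i(x_{ij}^b)-\langle s_{ij}^b,x_{ij}^a-x_{ij}^b\rangle\big]\ge0.$$

Expanding the definition gives the standard two-point and three-point identities

$$\langle S^t,X^t\rangle=B(t,t-1)+B(t-1,t),$$

$$\langle S^t,X^t+X^{t-1}\rangle=B(t,t-1)+B(t-2,t)-B(t-2,t-1).$$

Now $\hat X^t=(r-1)X^t+(X^t+X^{t-1})$, where $r-1\ge1$. Also $B(t,t-1)\ge\frac\mu2\|X^t\|^2$. Therefore

$$\langle S^t,\hat X^t\rangle\ge B(t-1,t)-B(t-2,t-1)+\frac{r\mu}2\|X^t\|^2 .$$

Substituting this into (23) proves (22) with

$$P^t=\frac{U^t}{r(r+1)}+2B(t-1,t)\ge0.$$

**Step 5: Geometric decay.** Let $\mathcal V^t=(r-1)Q^t+\sum_iP_i^t\ge0$. By (21) and (22),

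$$\mathcal V^t+\mu\|X^t\|^2\le\mathcal V^{t-1},\qquad t\ge3.\tag{25}$$

We next bound $\mathcal V^t$ from above. Since $2/\theta\le4$, we have $\|Z^t\|\le4\|X^t\|$. Equation (7) gives

$$S_i^t=TW_i^{t-1}-(d_i-1)X_i^t-Z_i^t.$$

Also, the term $B(t-1,t)$ at node $i$ is at most $\langle X_i^t,S_i^t\rangle$. Consequently,

$$\mathcal V^t\le C_\Delta\big(\|X^t\|^2+\|X^{t-1}\|^2\big),$$

where $C_\Delta$ depends only on $\Delta$. Applying (25) twice yields

$$(1+\mu/C_\Delta)\,\mathcal V^t\le\mathcal V^{t-2},\qquad t\ge4.$$

By (25) again, $\|X^t\|=O(\lambda^t)$ with $\lambda=(1+\mu/C_\Delta)^{-1/4}$. Thus $x^t$ tends to a limit $x^\infty$ at this rate.

**Step 6: The limit is optimal.** By (5) and (7), the sequences $z^t$ and $s^t$ also converge. Since $\partial f_i$ has a closed graph, $s_{ij}^\infty\in\partial f_i(x_{ij}^\infty)$. In the limit, (7) becomes

$$d_ix_{ij}^\infty+s_{ij}^\infty=\sum_{u\in N(i)}(x_{iu}^\infty-z_{iu}^\infty).$$

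The right side does not depend on $j$, and $d_iI+\partial f_i$ is strictly monotone. Hence $x_{ij}^\infty$ does not depend on $j$. The equation then reduces to $s_{ij}^\infty+\sum_uz_{iu}^\infty=0$, which is (3). Therefore $x_{ij}^\infty=x_i^*$. ∎

## 4. APPLICATION TO THE AVERAGING PROBLEM IN SENSOR NETWORKS

Suppose that sensor $i$ measures $y_i\in\mathbb R$. Following [13, 5], take

$$f_i(x_i)=\tfrac12(x_i-y_i)^2,\qquad f_{ij}(x_i,x_j)=\tfrac\alpha2(x_i-x_j)^2 .$$

On a connected graph, each coordinate of the minimizer tends to the average of the measurements as $\alpha\to\infty$ [13]. The condition given in [5] for this problem is $\eta\ge\alpha$.

Here $K=1$ and $L=2\alpha$. For $\Delta\ge3$, Theorem 3.2 guarantees convergence with a common weight $\eta\ge0$ on every graph of maximum degree at most $\Delta$, provided that

$$\eta>\frac{(\Delta-2)\alpha-\frac12}{\Delta-1}.\tag{26}$$

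By (18), applied to the error, this condition is also necessary for convergence from all initializations on each $\Delta$-regular bipartite graph.

For the two experiments in [5], where $\alpha=40$, the guarantees compare as follows.

| Graph | $\Delta$ | Condition in [5] | Condition (26) |
|---|---|---|---|
| $10\times10$ grid | 4 | $\eta\ge40$ | $\eta>26.5$ |
| Complete graph on 20 nodes | 19 | $\eta\ge40$ | $\eta>37.75$ |

This proves that weights below $\alpha$ suffice on both graphs, as was observed numerically in [5]. Condition (26) remains sufficient if each sensor adds an interval constraint or an absolute-value penalty to $f_i$. It also remains sufficient for edge-potentials $\varphi(x_i-x_j)$, where $\varphi$ is convex with an $\alpha$-Lipschitz derivative.

The averaging problem also shows that the factor in Theorem 3.1 is attained. On a $\Delta$-regular graph with a common weight, let all initial errors $\tilde x_{ij}^0$ be equal and nonzero. Then $\tilde z^t=0$, and (14) gives

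$$\tilde x^t=\frac{(\Delta-1)\eta}{(\Delta-1)\eta+1}\,\tilde x^{t-1}=\gamma\,\tilde x^{t-1}.$$

## 5. CONCLUSION

We have shown that GLiCD with suitable fixed weights converges linearly for strongly convex self-potentials and smooth convex edge-potentials, without diagonal dominance. For a common weight and any degree bound $\Delta\ge3$, condition (12) is the exact worst-case threshold.

Two questions are not settled here. For paths and cycles, Theorem 3.2 with $\Delta=3$ gives the sufficient condition $4\eta+K>L$, which we do not claim is necessary. For time-varying weights, we have treated only the slow variation in Corollary 3.1(c).

## 6. REFERENCES

[1] C. C. Moallemi and B. Van Roy, "Convergence of min-sum message-passing for convex optimization," *IEEE Trans. Inf. Theory*, vol. 56, no. 4, pp. 2041–2050, 2010.

[2] Z. Zhang and M. Fu, "Convergence of message-passing for distributed convex optimisation with scaled diagonal dominance," arXiv:1904.04465.

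[3] K. Ding, M. Maros, and G. Scutari, "A new decomposition paradigm for graph-structured nonlinear programs via message passing," arXiv:2512.24676.

[4] G. Zhang and R. Heusdens, "Linear coordinate-descent message passing for quadratic optimization," *Neural Computation*, vol. 24, no. 12, pp. 3340–3370, 2012.

[5] G. Zhang and R. Heusdens, "Generalized linear coordinate-descent message-passing for convex optimization," in *Proc. ICASSP*, 2012.

[6] G. Zhang and R. Heusdens, "Convergence of generalized linear coordinate-descent message-passing for quadratic optimization," in *Proc. IEEE Int. Symp. Inf. Theory*, 2012, pp. 1997–2001.

[7] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, vol. 16, no. 6, pp. 964–979, 1979.

[8] T. Sherson, R. Heusdens, and W. B. Kleijn, "Derivation and analysis of the primal-dual method of multipliers based on monotone operator theory," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 5, no. 2, pp. 334–347, 2019.

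[9] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, no. 1, pp. 89–108, 1968.

[10] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, no. 1, pp. 57–95, 2016.

[11] M. Nilsson, A. Åkerman, and P. Giselsson, "Extending Douglas–Rachford splitting for convex optimization," arXiv:2511.19637.

[12] H. H. Bauschke and P. L. Combettes, "The Baillon–Haddad theorem revisited," *J. Convex Anal.*, vol. 17, pp. 781–787, 2010.

[13] C. C. Moallemi and B. Van Roy, "Consensus propagation," *IEEE Trans. Inf. Theory*, vol. 52, no. 11, pp. 4753–4766, 2006.
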